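# A SHORT PROOF OF BACHARACH'S CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. BACKGROUND

AN INPUT-OUTPUT TABLE, or a table of trade flows, is commonly brought up to date by rescaling its rows and its columns in turn so as to match new totals. The procedure is known as the RAS method, iterative proportional fitting, or Sinkhorn's algorithm. Bacharach [2, Theorem 3] determined when it succeeds. For a nonnegative matrix with no zero row or column, and for positive totals, it converges to the unique biproportional estimate exactly when the totals satisfy certain inequalities attached to the zero blocks of the matrix. The difficulty is that positive elements may tend to zero, in which case the accumulated multipliers have no positive finite limits.

Bacharach's proof follows the extreme multipliers along the process and treats connected and disconnected limit points separately. Many other proofs have since been given; see the survey [11]. The best known is that of Csiszár [6]. It starts from a matrix with the prescribed totals and zeros, shows that the relative entropy of this matrix with respect to the iterates decreases, and then identifies the limit points with a minimizer of relative entropy. To reach Bacharach's statement one must first produce the starting matrix, by a theorem on flows [8] or on linear inequalities, as in [4]. Pukelsheim [12] has given a short proof along different lines. He deduces the criterion from a formula for the limiting error in the totals, which covers the divergent case as well.

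The proof given here rests on one inequality, Theorem 1: corresponding elements of two scalings of a nonnegative matrix differ by at most half the total discrepancy between their row and column sums. Its proof is a single summation. Since the constant does not depend on the matrix, elements that tend to zero need no attention. The inequality gives uniqueness at once, and it makes the iterates a Cauchy sequence as soon as their totals converge. A Lemma obtains the convergence of the totals directly from Bacharach's condition, and his full theorem, our Theorem 2, follows.

The simplification lies in what can then be left out. We need no theorem on flows or duality, no limit points, no decomposition into connected blocks, and no variational description of the solution. The facts used from analysis are elementary properties of the logarithm, the convergence of bounded monotone sequences, and Cauchy's criterion.

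The ideas in the Lemma are known. Its increasing quantity goes back, in product form, to Sinkhorn and Knopp [14], and the formula for its increments is in [1, Lemma 2]. Rothblum and Schneider [13] related its boundedness to the zero blocks. Franks, Soma and Goemans [7, Section 3.1] and Hayashi, Hirai and Sakabe [10] locate zero blocks by sorting the multipliers, and our integration over a threshold is a form of their argument.

We have not found Theorem 1, or its use to prove convergence, in the literature. The summation in its proof is familiar with logarithms in the place of signs, and Wang [15, Lemmas 3.5 and 3.6] has related estimates whose constants depend on the problem. Using signs is a standard device for $L^1$ estimates in differential equations [3]. None of these results is assumed in the proofs below.

## 2. THE PROBLEM AND THE PROCESS

Throughout, $A$ is a nonnegative $m\times n$ matrix with no zero row or column, and $u$, $v$ are positive $m$- and $n$-vectors. The row and column sums of a matrix $B$ are written $b_{i\cdot}$ and $b_{\cdot j}$. The following two definitions are those of [2].

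DEFINITION. A *solution of the problem* $(A,u,v)$ is a nonnegative matrix with row sums $u$ and column sums $v$ that is the limit of matrices $(R_i^t a_{ij}S_j^t)$, for some real vectors $R^t$, $S^t$ with $R_1^t=1$.

DEFINITION. The *process* $(A,u,v)$ is the sequence given by $A^0=A$ and

$$
a_{ij}^{t+1}=\frac{u_i}{a_{i\cdot}^t}\,a_{ij}^t\quad(t\text{ even}),\qquad
a_{ij}^{t+1}=\frac{v_j}{a_{\cdot j}^t}\,a_{ij}^t\quad(t\text{ odd}).\tag{1}
$$

Call $B$ a *scaling* of $A$ if, for some real vectors $x$, $y$,

$$
b_{ij}=a_{ij}\,e^{y_j-x_i}.\tag{2}
$$

Any two scalings of $A$ are scalings of each other. By induction each $A^t$ is a scaling of $A$, so the denominators in (1) are positive.

The solutions are precisely the limits of scalings that have row sums $u$ and column sums $v$. Indeed, a solution has no zero row or column, so its multipliers $R_i^t$, $S_j^t$ are nonzero for large $t$. Replacing them by their absolute values does not change the nonnegative limit. Conversely, subtracting $x_1$ from every $x_i$ and $y_j$ in (2) makes the first row multiplier equal to 1.

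## 3. UNIQUENESS

THEOREM 1. *Let each of $B$, $C$ be a scaling of $A$ or a limit of scalings of $A$, and let $D=C-B$. Then for all $k$, $l$,*

$$
2\,|d_{kl}|\le\sum_i|d_{i\cdot}|+\sum_j|d_{\cdot j}|.\tag{3}
$$

PROOF. By continuity we may suppose that $B$ and $C$ are scalings. Then $c_{ij}=b_{ij}e^{y_j-x_i}$ for some $x$, $y$, so every nonzero $d_{ij}$ has the sign of $y_j-x_i$. We may also suppose that $d_{kl}\ne0$. Choose $\lambda$ strictly between $x_k$ and $y_l$, and put

$$
\xi_i=\operatorname{sgn}(x_i-\lambda),\qquad \eta_j=\operatorname{sgn}(y_j-\lambda).
$$

Since $\operatorname{sgn}$ is nondecreasing, every product $d_{ij}(\eta_j-\xi_i)$ is nonnegative. The product at $(k,l)$ equals $2|d_{kl}|$. Hence

$$
2\,|d_{kl}|\le\sum_{i,j}d_{ij}(\eta_j-\xi_i)=\sum_j\eta_j\,d_{\cdot j}-\sum_i\xi_i\,d_{i\cdot},
$$

which gives (3). ∎

COROLLARY 1. *The problem $(A,u,v)$ has at most one solution.*

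PROOF. For two solutions the right side of (3) is zero. ∎

## 4. CONVERGENCE OF THE PROCESS

For a set $I$ of rows and a set $J$ of columns, let $A_{IJ}$ be the corresponding block of $A$, and put $U_I=\sum_{i\in I}u_i$ and $V_J=\sum_{j\in J}v_j$. A prime denotes the complement. Bacharach's condition is that, for all $I$ and $J$,

$$
A_{I'J}=0\quad\text{implies}\quad U_{I'}\le V_{J'}\ \text{ and }\ V_J\le U_I.\tag{4}
$$

As in [2], an empty block counts as zero. Taking $I$ and $J$ both empty, and then both full, shows that (4) includes the equality $\sum_i u_i=\sum_j v_j$. We call this common total $w$. The error in the totals at step $t$ is

$$
\varepsilon_t=\sum_i|a_{i\cdot}^t-u_i|+\sum_j|a_{\cdot j}^t-v_j|.
$$

To show that it tends to zero we use a quantity that (4) bounds above and that every correction increases.

LEMMA. *If* (4) *holds, then $\varepsilon_t\to0$.*

PROOF. Write $a_{ij}^t=a_{ij}\exp(y_j^t-x_i^t)$. Here $x^0=0$ and $y^0=0$, a row step adds $\log(a_{i\cdot}^t/u_i)$ to $x_i$, and a column step subtracts $\log(a_{\cdot j}^t/v_j)$ from $y_j$. Put

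$$
F_t=\sum_j v_jy_j^t-\sum_i u_ix_i^t .
$$

From now on $t\ge1$, so the elements of $A^t$ sum to $w$.

*$F_t$ is bounded above.* Let $\alpha$ be the least positive element of $A$, and let $K=\log(w/\alpha)$. Since $a_{ij}^t\le w$, we have $y_j^t\le x_i^t+K$ whenever $a_{ij}>0$. For every real $\lambda$, therefore, the sets

$$
I=\{i\mid x_i^t+K>\lambda\},\qquad J=\{j\mid y_j^t>\lambda\}
$$

satisfy $A_{I'J}=0$, and (4) gives $V_J\le U_I$. Integrate this inequality over $\lambda\ge L$, where $L$ is less than all the numbers $x_i^t+K$ and $y_j^t$. The result is $\sum_j v_j(y_j^t-L)\le\sum_i u_i(x_i^t+K-L)$, that is,

$$
F_t\le wK.\tag{5}
$$

*$F_t$ is nondecreasing.* For even $t$ put $z_i=a_{i\cdot}^t/u_i$. Since $\sum_i u_i(z_i-1)=0$,

$$
F_{t+1}-F_t=-\sum_i u_i\log z_i=\sum_i u_i\,(z_i-1-\log z_i),\tag{6}
$$

and each term of the last sum is nonnegative. For odd $t$ the same holds with $v_j$ and $a_{\cdot j}^t/v_j$ in place of $u_i$ and $z_i$.

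Thus $F_t$ converges, and each term of the last sum in (6) tends to zero. The function $z-1-\log z$ is bounded away from zero outside any neighborhood of 1. So the row sums tend to $u$ along even $t$, and the column sums tend to $v$ along odd $t$. The remaining sums are exact by (1). ∎

THEOREM 2 (Bacharach). *The process $(A,u,v)$ converges to a solution of the problem $(A,u,v)$ if and only if* (4) *holds. That solution is then the only one.*

PROOF. Suppose that (4) holds. By Theorem 1,

$$
2\,|a_{ij}^s-a_{ij}^t|\le\varepsilon_s+\varepsilon_t ,
$$

so by the Lemma $\{A^t\}$ is a Cauchy sequence. Its limit is a limit of scalings and has sums $u$, $v$. It is therefore a solution, and it is unique by Corollary 1.

Conversely, a solution $B$ is nonnegative, has sums $u$, $v$, and vanishes wherever $A$ does. So $A_{I'J}=0$ implies

$$
U_{I'}=\sum_{i\in I',\,j\in J'}b_{ij}\le V_{J'},\qquad
V_J=\sum_{i\in I,\,j\in J}b_{ij}\le U_I,\tag{7}
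$$

which is (4). ∎

## 5. SOME COROLLARIES

The proof of Bacharach's theorem is now complete, and we record some by-products. The first contains Corollaries 2 and 3 of [2]. In particular the supply and demand theorem [8], which the entropy proof needs at the outset, is here a consequence.

COROLLARY 2. *The following are equivalent:* (a) *condition* (4) *holds;* (b) *the process converges;* (c) *the problem has a solution;* (d) *some nonnegative matrix with sums $u$, $v$ vanishes wherever $A$ does.*

PROOF. Theorem 2 shows that (a) implies (b). A limit of the process inherits row sums $u$ from the odd terms and column sums $v$ from the even terms, so (b) implies (c). A solution is a matrix of the kind in (d). Finally, (7) applies to any such matrix and gives (a). ∎

Write $A^B(u,v)$, or simply $A^B$, for the solution. Its continuity in the data is studied in [9]. Theorem 1 gives an explicit bound on the effect of revising the totals.

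COROLLARY 3. *If $(A,u,v)$ and $(A,\bar u,\bar v)$ both have solutions, then corresponding elements of $A^B(u,v)$ and $A^B(\bar u,\bar v)$ differ by at most*

$$
\tfrac12\sum_i|u_i-\bar u_i|+\tfrac12\sum_j|v_j-\bar v_j|.
$$

PROOF. Apply (3) to the two solutions. ∎

The last corollary supplies a stopping rule, since $\varepsilon_t$ can be observed during the computation. Bounds of order $t^{-1/2}$ for $\varepsilon_t$ are known, and our derivation follows [1, 5]. Theorem 1 carries them over to the individual elements.

COROLLARY 4. *Suppose that* (4) *holds. Let $\sigma$ be the sum of the elements of $A$, and $\alpha$ its least positive element. Then for all $i$, $j$ and all $t\ge1$,*

$$
|a_{ij}^t-a_{ij}^B|\le\frac{\varepsilon_t}{2}\le w\sqrt{\frac{\log(\sigma/\alpha)}{t}}.\tag{8}
$$

PROOF. The first inequality is (3) applied to $A^t$ and $A^B$.

For the second, note that $\log z\le2(\sqrt z-1)$, whence $z-1-\log z\ge(\sqrt z-1)^2$. Also $(\sqrt z+1)^2\le 2z+2$. For even $s\ge2$, the Cauchy–Schwarz inequality and (6) therefore give

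$$
\varepsilon_s^2\le\sum_i u_i(\sqrt{z_i}+1)^2\,\sum_i u_i(\sqrt{z_i}-1)^2\le4w\,(F_{s+1}-F_s).
$$

The same bound holds for odd $s$, using columns.

For $s\ge1$, the step from $A^s$ to $A^{s+1}$ changes the elements by a total absolute amount $\varepsilon_s$. It makes one set of sums exact and disturbs the other set, previously exact, by at most that amount. Hence $\varepsilon_{s+1}\le\varepsilon_s$.

Finally, $F_1=\sum_i u_i\log(u_i/a_{i\cdot})\ge w\log(w/\sigma)$ by concavity of the logarithm. Summing over $s=1,\dots,t$ and using (5), we obtain

$$
t\,\varepsilon_t^2\le4w\,(F_{t+1}-F_1)\le4w^2\log(\sigma/\alpha),
$$

which is the second inequality. ∎

The constant in Theorem 1 cannot be improved. Take the example, used in [4] to illustrate slow convergence,

$$
A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad u=v=(1,1),\qquad A^B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Here $a_{11}^t=1/(t+1)$ and $\varepsilon_t=2/(t+1)$, so the first inequality in (8) is an equality for this element at every step.
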